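# Sizing a fleet of reconfigurable robots with unit capacities: a counting proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Chaikovskaia, Gayon and Quilliot on the minimum number of elementary robots needed to carry $K$ types of loads in $T$ periods with unit capacities. Their recursion telescopes, after which one construction and a counting argument suffice. We obtain their formula without reconfiguration for every $K$, and their formula with reconfiguration when $K\le 2$ or when there are at least $K(T-1)$ loads of the smallest type. The second formula was also announced for $K=3$, where it is false in general. We show that for $K\le3$ it is the optimum when robots may split but not merge, and we prove the correct formula for $K=3$. Finally, the same construction shows that reconfiguration saves at most $P-1$ robots whenever capacities are non-decreasing in the size of a configuration, $P$ being the largest size.

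*Keywords:* Fleet sizing; Reconfigurability; Robots; Batching; Identical machines.

## 1. Introduction

In some warehouse systems, small mobile robots, called bots, dock together to move loads that are too large for one of them. The operator can keep these assemblies fixed or change them between trips. Chaikovskaia, Gayon and Quilliot (hereafter CGQ) ask how many bots each policy requires. Their Theorem 1 gives formulas for the case of unit capacities, in which a load of type $k$ travels alone on an assembly of at least $k$ bots.

Their proof builds a schedule one load type at a time and keeps track of the idle periods left at each stage. With reconfiguration, it treats one, two and three types separately. In this paper, we count instead the loads of type *at least* $k$. These counts give the lower bounds directly, and a single sorted list gives the matching schedules.

One clause of the theorem cannot be proved, because it is false: with three load types and reconfiguration, the announced value may exceed the optimum. We prove all the other clauses as stated, and we replace this one by an exact formula valid for all demands.

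## 2. Literature review

We recall the work on reconfigurable fleets and then the scheduling ideas that we borrow. None of the cited results is needed in the proofs.

*Reconfigurable fleets*

The model and the formulas studied here are due to CGQ, and we know of no proof of their theorem other than theirs. They also bound the number of bots saved by reconfiguration, by $PK$ in general (their Theorem 2) and by $K-1$ for unit capacities with $K\le3$ (their Theorem 3). Bergé et al. (2024) give a $4/3$-approximation algorithm for the general problem with reconfiguration. They view trips as items to be packed and bound the fleet size by the total volume, as we do.

*Batching and identical machines*

With unit capacities and no reconfiguration, the problem is equivalent to minimizing the makespan on a batching machine of capacity $T$. Sorting the jobs and cutting the list into full batches is the classical optimal rule, usually attributed to Bartholdi (see Brucker et al., 1998; Lee and Uzsoy, 1999). Our construction is this rule. The schedules it produces are essentially those of CGQ, described without recursion.

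With reconfiguration, the periods play the role of identical machines, as CGQ observe. Our counterexample is the two-machine instance on which the longest-processing-time rule attains its worst ratio (Graham, 1969). McCormick et al. (2001) solve the problem with two job lengths in polynomial time, using the convex hull of the feasible contents of one machine. Our formula for $K=3$ makes this viewpoint explicit for the lengths 2 and 3, through rounded inequalities in the sense of Chvátal (1973).

*Contributions*

Sections 3 and 4 recall the model. In Section 5, we state the unit-capacity theorem in closed form, with the necessary correction. In Section 6, we extend the bound $K-1$ to any number of load types and, in the form $P-1$, to all capacities that are non-decreasing in the configuration. The appendices contain the proofs.

## 3. Assumptions and notations

A $p$-bot, or poly-robot of size $p$, is an assembly of $p$ bots, with $1\le p\le P$. There are $d_k$ loads of type $k$, for $k=1,\dots,K$, to be moved in $T$ periods. In one period, a $p$-bot serves one type $k$ and moves at most $c_{pk}$ loads of that type. Every type has at least one positive capacity.

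Capacities are *unit* if $P=K$, $c_{pk}=1$ for $p\ge k$, and $c_{pk}=0$ for $p<k$. In this case we assume $d_K\ge1$, as CGQ do. We write $z^+=\max(z,0)$ and use the following notations, with $D_{K+1}=X_{K+1}=0$.

| Symbol | Meaning |
|---|---|
| $N_W$ | Minimum number of bots without reconfiguration |
| $N_R$ | Minimum number of bots with reconfiguration |
| $N_S$ | Minimum number of bots when only splitting is allowed |
| $D_k=d_k+\dots+d_K$ | Number of loads of type at least $k$ |
| $X_k=\lceil D_k/T\rceil$ | The same number per period, rounded up |
| $V=\sum_k k\,d_k=\sum_k D_k$ | Volume of the demand, in bot-periods |
| $M=X_2+\sum_{k=2}^K X_k$ | Size of a fixed fleet for the loads of type at least 2 ($M=0$ if $K=1$) |

## 4. Mathematical formulations

A schedule specifies the number $x^t_{pk}\in\mathbb N$ of $p$-bots serving type $k$ in period $t$. It must satisfy $\sum_{t,p}c_{pk}x^t_{pk}\ge d_k$ for all $k$.

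### 4.1. Without reconfiguration

The fleet consists of $y_p$ $p$-bots throughout the horizon. The value $N_W$ is the minimum of $\sum_p p\,y_p$ over all schedules and all integers $y_p$ such that $y_p\ge\sum_k x^t_{pk}$ for all $p$ and $t$.

### 4.2. With reconfiguration

The bots are regrouped freely between periods. The value $N_R$ is the minimum of $\max_t\sum_{p,k}p\,x^t_{pk}$ over all schedules.

### 4.3. With splitting only

We add an intermediate policy to the two programs of CGQ. The fleet starts as a set of poly-robots of size at most $P$. Between periods they may split into smaller ones, but they never merge. The minimum number of bots is $N_S$, and clearly $N_R\le N_S\le N_W$.

## 5. Minimum number of bots for unit capacities

CGQ set $d'_K=0$ and define, for decreasing $k$,

$$x_k=\left\lceil\frac{(d_k-d'_k)^+}{T}\right\rceil,\qquad d'_{k-1}=d'_k-d_k+Tx_k. \tag{1}$$

Their Theorem 1 asserts that $N_W=\sum_{k=1}^K kx_k$ and that, for $K\le3$, $N_R$ is equal to

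$$F=\sum_{k=2}^K kx_k+\left\lceil\frac{\big(d_1-d'_1-\sum_{k=1}^{K-1}d'_k\big)^+}{T}\right\rceil. \tag{2}$$

They remark without proof that $N_R=F$ also holds for larger $K$ if $d_1\ge K(T-1)$.

**Theorem 1 (Unit capacities).** *Assume unit capacities.*

*(a) For every $K$,*

$$N_W=\sum_{k=1}^K kx_k=\sum_{k=1}^K X_k. \tag{3}$$

*(b) For every $K$,*

$$N_R\le N_S\le F=\max\{M,\lceil V/T\rceil\}. \tag{4}$$

*If $K\le2$ or $d_1\ge K(T-1)$, then $N_R=F$. If $K\le3$, then $N_S=F$.*

*(c) For $K=3$,*

$$N_R=\max\left\{\left\lceil\frac VT\right\rceil,\ 2X_2,\ 3X_3,\ \left\lceil\frac32\left\lceil\frac{d_2+2d_3}{T}\right\rceil\right\rceil\right\}. \tag{5}$$

Appendix A contains the proof. The next example shows that the equality $N_R=F$ cannot be extended to all instances with $K=3$.

**Example.** Let $T=2$ and $(d_1,d_2,d_3)=(0,3,2)$. Then (1) gives $x_3=1$, $d'_2=0$, $x_2=2$ and $d'_1=1$, so $F=7$. Yet six bots suffice. They form two 3-bots in the first period and three 2-bots in the second.

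The failure also occurs with positive demands. For $T=3$ and $(d_1,d_2,d_3)=(1,3,4)$ we have $F=8$, while seven bots can carry the types $\{3,3,1\}$, $\{3,3\}$ and $\{2,2,2\}$ in the three periods.

Both schedules join bots taken from different poly-robots. The model of CGQ allows this, but their proof considers only splitting. By part (b), their formula is exactly the optimum under that restriction when $K\le3$.

## 6. Reconfigurable versus non-reconfigurable fleet

The construction used for Theorem 1 also bounds the gain from reconfiguration, with no need for a formula for $N_R$.

**Theorem 2 (Gain from reconfiguration).**

*(a) For arbitrary capacities, $0\le N_W-N_R<PK$.*

*(b) If $c_{1k}\le c_{2k}\le\dots\le c_{Pk}$ for every $k$, then $N_W-N_R\le P-1$. In particular, for unit capacities and every $K$, we have $N_W-N_R\le K-1$.*

The proof is in Appendix B. Part (a) and its argument are those of CGQ, and are included for completeness. Part (b) contains their Theorem 3, which therefore remains true although they derived it from (2).

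**Example.** Take unit capacities with $T=K\ge2$, $d_K=1$, $d_1=K(K-1)$ and no other load. Then $X_1=K$, $X_2=\dots=X_K=1$, $M=K$ and $V=KT$. Theorem 1 gives $N_W=2K-1$ and $N_R=K$. The bound $K-1$ is thus attained for every $K$.

## 7. Conclusion

Cumulative demands turn the unit-capacity formulas of CGQ into counting statements. They also show that, for three load types, the formula with reconfiguration describes a fleet that can only split. Free reconfiguration leads to (5) instead. For $K\ge4$, we determine $N_R$ only when $d_1\ge K(T-1)$. In the remaining cases, we show that it lies between $N_W-(K-1)$ and $F$.

## Appendix A. Proof of Theorem 1

We first solve the recursion (1). We claim that

$$d'_k=TX_{k+1}-D_{k+1},\qquad x_k=X_k-X_{k+1}. \tag{A.1}$$

The first identity holds for $k=K$. If it holds for $k$, then $0\le d'_k<T$, so $d_k-d'_k>-T$ and the positive part in (1) can be dropped. Hence $x_k=\lceil (D_k-TX_{k+1})/T\rceil=X_k-X_{k+1}$, and $d'_{k-1}=TX_k-D_k$. This proves the claim.

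Summing (A.1) gives

$$\sum_{k=1}^K kx_k=\sum_{k=1}^K X_k,\qquad \sum_{k=2}^K kx_k=M,\qquad d_1-d'_1-\sum_{k=1}^{K-1}d'_k=V-TM. \tag{A.2}$$

Therefore $F=M+\lceil (V-TM)^+/T\rceil=\max\{M,\lceil V/T\rceil\}$.

### Appendix A.1. Without reconfiguration: part (a)

If a fleet has $Y_k$ poly-robots of size at least $k$, it has $\sum_kY_k$ bots. Only these $Y_k$ poly-robots can carry the $D_k$ loads of type at least $k$. So $TY_k\ge D_k$, that is, $Y_k\ge X_k$.

Conversely, list the loads by non-increasing type and cut the list into *rows* of $T$ loads, the last row being possibly shorter. Give each row a poly-robot whose size is the type of its first load, and let it carry the row in order. Exactly $\lceil D_k/T\rceil$ rows start with a load of type at least $k$. Hence $Y_k=X_k$ for all $k$, which proves (3). ∎

### Appendix A.2. With reconfiguration: part (b)

Form the rows from the loads of type at least 2 only. By (3) with $d_1=0$, this uses $M$ bots. Add $F-M$ single bots.

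Types do not increase along a row. Each poly-robot can therefore release single bots as it proceeds, so that a load of type $k$ occupies exactly $k$ bots, and it can break up completely when its row ends. This leaves $TF-(V-d_1)\ge d_1$ free bot-periods, all on single bots, for the loads of type 1. Thus $N_S\le F$.

Every load of type $k$ uses at least $k$ bot-periods, so $N_S\ge N_R\ge\lceil V/T\rceil$. It remains to account for the term $M$.

- If $d_1\ge K(T-1)$, then (A.2) and $d'_k\le T-1$ give $V\ge TM$. So $F=\lceil V/T\rceil\le N_R$.
- If $K\le2$, some period carries at least $X_2$ loads of type 2. So $N_R\ge2X_2=M$.
- If $K=3$ and only splitting is allowed, let $Y_k$ count the initial poly-robots of size at least $k$. In each period, the pieces of one initial poly-robot carry at most one load of type at least 2, and its type is at most the initial size. Hence $Y_2\ge X_2$ and $Y_3\ge X_3$ as before, and the fleet has $Y_1+Y_2+Y_3\ge2X_2+X_3=M$ bots. ∎

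### Appendix A.3. Three load types: part (c)

An integer $N$ is at least the right-hand side of (5) if and only if

$$\begin{aligned}
&\text{(i)}\ \ V\le TN, &&\text{(ii)}\ \ d_2+d_3\le T\lfloor N/2\rfloor,\\
&\text{(iii)}\ \ d_3\le T\lfloor N/3\rfloor, &&\text{(iv)}\ \ d_2+2d_3\le T\lfloor 2N/3\rfloor.
\end{aligned}$$

Suppose that $N$ bots suffice. Then (i) holds. A period with $a$ loads of type 2 and $b$ loads of type 3 satisfies $2a+3b\le N$, so $a+b\le N/2$, $b\le N/3$ and $a+2b\le2N/3$. Rounding down and summing over the periods gives (ii)–(iv).

Conversely, assume (i)–(iv) and put $q=\lfloor N/3\rfloor$. Since $d_3\ge1$, (iii) gives $q\ge1$. We use exactly $k$ bots for each load of type $k$. By (i), the loads of type 1 will fit into the remaining bot-periods.

A period that receives $b_t$ loads of type 3 has room for $a_t=\lfloor(N-3b_t)/2\rfloor$ loads of type 2. So we need integers $b_t\in[0,q]$ with $\sum_tb_t=d_3$ and $\sum_ta_t\ge d_2$.

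Let $\ell\in\{0,1\}$ be the parity of $N$. Let $u=q-1$ if $N=3q+1$, and $u=q$ otherwise. Then $N-3\ell$ and $N-3u$ are both even.

- **If $\ell T\le d_3\le uT$,** start from $b_t=\ell$ and raise the $b_t$ to $u$ one after another, stopping when their sum reaches $d_3$. At most one $N-3b_t$ is odd. By (i), $2\sum_ta_t\ge TN-3d_3-1\ge2d_2-1$, so $\sum_ta_t\ge d_2$.
- **If $d_3<\ell T$,** then $N$ is odd and we can take all $b_t\in\{0,1\}$. Then $a_t=\lfloor N/2\rfloor-b_t$, and (ii) gives $\sum_ta_t\ge d_2$.
- **If $d_3>uT$,** then (iii) forces $u=q-1$, so $N=3q+1$ and we can take all $b_t\in\{q-1,q\}$. Then $a_t=2q-2b_t=\lfloor2N/3\rfloor-2b_t$, and (iv) gives $\sum_ta_t\ge d_2$. ∎

## Appendix B. Proof of Theorem 2

(a) The inequality $N_R\le N_W$ is clear. Let $p_k$ maximize $c_{pk}/p$, and set $z_k=d_k/(Tc_{p_kk})$. Type $k$ requires at least $Tp_kz_k$ bot-periods, so $N_R\ge\sum_kp_kz_k$. Dedicating $\lceil z_k\rceil$ poly-robots of size $p_k$ to each type $k$ gives $N_W\le\sum_kp_k\lceil z_k\rceil<N_R+PK$.

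(b) Take an optimal schedule with reconfiguration, and call each use of a $p$-bot in one period a trip of size $p$. If $n_p$ trips have size at least $p$, then $\sum_pn_p\le TN_R$. By monotonicity, any poly-robot of size at least $p$ can perform a trip of size $p$. Applying the row construction of Appendix A.1 to the trips gives

$$N_W\le\sum_{p=1}^P\left\lceil\frac{n_p}{T}\right\rceil<N_R+P.$$

Both sides are integers, so $N_W-N_R\le P-1$. ∎

## References

P. Bergé, M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Approximation algorithms for job scheduling with reconfigurable resources. arXiv:2401.00419, 2024.

P. Brucker, A. Gladky, H. Hoogeveen, M. Y. Kovalyov, C. N. Potts, T. Tautenhahn, and S. L. van de Velde. Scheduling a batching machine. *Journal of Scheduling*, 1(1):31–54, 1998.

M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Optimization of a fleet of reconfigurable robots. Manuscript, LIMOS, Université Clermont-Auvergne.

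V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4(4):305–337, 1973.

R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17(2):416–429, 1969.

C.-Y. Lee and R. Uzsoy. Minimizing makespan on a single batch processing machine with dynamic job arrivals. *International Journal of Production Research*, 37(1):219–236, 1999.

S. T. McCormick, S. R. Smallwood, and F. C. R. Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. *Mathematics of Operations Research*, 26(1):31–49, 2001.
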